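# Sharp Limits on Computable Error Bounds for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear matrix inequality with $m\times m$ coefficients whose linear part takes a positive definite value, and measure its violation in the Frobenius norm. We determine how closely one can compute the best global error bound constant that is valid for all right-hand sides. For scalar variables, the optimized bound of Deng and Hu is within a factor $\sqrt m$ of this constant. We prove that achieving a factor $m^{1/2-\epsilon}$ is NP-hard for every $\epsilon>0$. For square, not necessarily symmetric, matrix variables, we obtain from one semidefinite program a constant that is valid for variables of every order and is within a factor $\sqrt{(m+1)/2}$ of the best such constant. Using the theorem MIP\* = RE, we prove that no algorithm, whatever its running time, achieves a factor $m^{1/2-\epsilon}$. Applications to exact penalty functions and patterned covariance matrices are given.

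**Key words:** Condition numbers, Error bounds, Hardness of approximation, Patterned covariance matrices, Semidefinite programming, Undecidability

## 1. Introduction

Let $B_1,\dots,B_n$ be real $m\times m$ matrices. For a tuple $x=(X_1,\dots,X_n)$ of real $d\times d$ matrices, not necessarily symmetric, put

$$B(x)=\tfrac12\sum_{i=1}^n\left(B_i\otimes X_i+B_i^T\otimes X_i^T\right),$$

and consider the problem

$$\text{(P)}\qquad \text{minimize}\quad f(x)\qquad\text{subject to}\quad B(x)-P\succeq0 .$$

Here $f$ is convex and $P$ is a symmetric matrix of order $md$. For $d=1$ the constraint is a general linear matrix inequality. For $d>1$ the same pattern is filled with blocks, as in block Toeplitz or block sparse covariance models. An error bound estimates the distance from $x$ to the feasible set by a constant multiple of the constraint violation. To use one in a stopping rule or a penalty method, one needs a value for the constant.

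Deng and Hu [1] gave a computable constant, valid for all $P$, when $B$ takes a positive definite value. We ask how good a computable constant can be when the violation is the Euclidean distance to the semidefinite cone. Under their assumption we obtain two sharp answers.

- For $d=1$, the best choice of their constant is within a factor $\sqrt m$ of the true one (Corollary 2.1). Unless P = NP, no polynomial time algorithm achieves a factor $m^{1/2-\epsilon}$ (Theorem 3.1(a)).
- Their constant grows like $\sqrt d$. We give a constant that is independent of $d$ and is within a factor $\sqrt{(m+1)/2}$ of the best such constant (Theorem 2.1). No algorithm at all achieves a factor $m^{1/2-\epsilon}$ (Theorem 3.1(b)).

Both lower bounds persist when the $B_i$ are orthonormal (Theorem 4.2).

The study of these constants goes back to Hoffman [2]; see [3] for their computation in the polyhedral case. For semidefinite constraints, optimal estimates in terms of eigenvalues are treated in [4], and systems without strictly feasible points in [5, 6]. For $d=1$ our constant is the reciprocal of a distance to infeasibility in the sense of Renegar [7]. Freund and Vera [8] gave algorithms that estimate such distances up to factors depending on the norms. We know of no earlier matching hardness result for semidefinite systems, and of no earlier undecidability result for their error bound constants. Our lower bounds use the theorem MIP\* = RE [9] and the amplification method of Ta-Shma [10], in the operator form due to Jeronimo, Mittal, Roy and Wigderson [11].

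We now fix notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms of a matrix, and $\|x\|^2=\sum_i\|X_i\|_F^2$. Let $S(P)$ be the feasible set of (P), and let $\rho(x,P)$ be the Frobenius distance from $B(x)-P$ to the semidefinite cone. Define

$$K_d(P)=\sup_{x\notin S(P)}\frac{\operatorname{dist}(x,S(P))}{\rho(x,P)},\qquad K_d=\sup_PK_d(P),\qquad K_\infty=\sup_dK_d .$$

Thus $K_\infty$ is the least $\tau$ for which

$$\operatorname{dist}(x,S(P))\le\tau\,\rho(x,P)\qquad\text{for all }d,\ P\text{ and }x. \tag{1}$$

The matrix units are denoted by $E_{jk}$. If $Y$ is symmetric with $d\times d$ blocks $Y_{jk}$, and $A$ is $m\times m$, put $Y[A]=\sum_{j,k}A_{jk}Y_{jk}$. The adjoint of $B$ is then $B^*Y=(Y[B_1],\dots,Y[B_n])$. Every $Y\succeq0$ has a factorization $Y_{jk}=W_j^TW_k$ with $W_j\in\mathbb R^{h\times d}$ for some $h$, and

$$\|Y\|_F=\Big\|\sum_jW_jW_j^T\Big\|_F. \tag{2}$$

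We also use the Schatten norm $\|W\|_4=\|W^TW\|_F^{1/2}$. It satisfies $\|UW\|_4\le\|U\|\,\|W\|_4$ and $\|VW^T\|_F\le\|V\|_4\|W\|_4$.

## 2. Error bounds

The following hypothesis of [1] concerns scalar variables only.

ASSUMPTION 1. The matrix $B(\hat x)$ is positive definite for some $\hat x\in\mathbb R^n$.

Taking $X_i$ to be a large multiple of $\hat x_iI$ shows that (P) is then strictly feasible for all $d$ and $P$. We begin with a dual formula of a standard type (compare [3,7]).

PROPOSITION 2.1. *Under Assumption 1,*

$$K_d=\max\{\|Y\|_F : Y\succeq0,\ \|B^*Y\|\le1\}. \tag{3}$$

*In particular, $K_d$ is nondecreasing in $d$. If $B$ maps onto the symmetric matrices of order $md$, then $K_d(P)=K_d$ for every $P$.*

*Proof.* Assumption 1 makes the set in (3) compact. Let $\kappa$ be the maximum. Let $z$ be the projection of $x$ onto $S(P)$. Strict feasibility gives $Y\succeq0$ with $z-x=B^*Y$ and $\langle Y,B(z)-P\rangle=0$. Hence

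$$\|z-x\|^2=\langle Y,P-B(x)\rangle\le\|Y\|_F\,\rho(x,P)\le\kappa\|z-x\|\,\rho(x,P),$$

and $K_d\le\kappa$.

Conversely, let $Y$ attain the maximum and take $P=Y$. Then $\rho(0,P)=\kappa$, while each $z\in S(P)$ satisfies $\|z\|\ge\langle Y,B(z)\rangle\ge\kappa^2$. This proves (3). Monotonicity follows by padding the blocks with zeros. If $P=B(x_0)$, translation by $x_0$ gives $K_d(P)=K_d(0)$. $\square$

Let $\tau_1^{-1}=\max\{\lambda_{\min}[B(x)]:x\in\mathbb R^n,\ \|x\|\le1\}$. Then $\tau_1$ is the best constant obtainable from [1]. Given a rational $\hat x$ as in Assumption 1, the ellipsoid method approximates it in polynomial time.

COROLLARY 2.1. *Under Assumption 1, $K_1\le\tau_1\le\sqrt m\,K_1$.*

*Proof.* By the minimax theorem, $\tau_1=\max\{\operatorname{tr}Y:Y\succeq0,\ \|B^*Y\|\le1\}$. Now use $\|Y\|_F\le\operatorname{tr}Y\le\sqrt m\,\|Y\|_F$. $\square$

REMARK 2.1. The choice of residual matters. In [1] the violation is the absolute value of the most negative eigenvalue. For that residual, $\tau_1$ is exactly the best constant valid for all $P$, as the choice $P=I$, $x=0$ shows.

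For matrix variables, the direction $(\hat x_iI)_i$ gives only $K_d\le\sqrt d\,\tau_1$. To remove the dependence on $d$, let $b_i\in\mathbb R^{m^2}$ list the entries of $B_i$. For a matrix $M$ whose rows and columns are indexed by pairs, define $M^\sharp$ by

$$M^\sharp_{(j,j'),(k,k')}=M_{(j,k),(j',k')},$$

and put

$$\tau_\infty^2=\sup\Big\{\operatorname{tr}M : M\succeq0,\ M^\sharp\succeq0,\ \sum_ib_i^TMb_i\le1\Big\}. \tag{4}$$

This is a moment relaxation in the spirit of [12,13].

THEOREM 2.1. *Under Assumption 1, the bound (1) holds with $\tau=\tau_\infty$, and*

$$K_m\le K_\infty\le\tau_\infty\le\sqrt{(m+1)/2}\;K_m .$$

*Proof.* Let $Y_{jk}=W_j^TW_k$ be feasible in (3), and set

$$M_{(j,k),(j',k')}=\langle Y_{jk},Y_{j'k'}\rangle=\langle W_jW_{j'}^T,\,W_kW_{k'}^T\rangle .$$

The two expressions exhibit $M$ and $M^\sharp$ as Gram matrices. Moreover, $\operatorname{tr}M=\|Y\|_F^2$ and $b_i^TMb_i=\|Y[B_i]\|_F^2$. Hence $K_\infty\le\tau_\infty$.

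Now let $M\ne0$ be feasible in (4), with eigenvalues $\mu_1\ge\dots\ge\mu_{m^2}\ge0$. Regard $Y=M^\sharp$ as a matrix with $m\times m$ blocks. The entries of $Y[B_i]$ form the vector $Mb_i$, so

$$\|B^*Y\|^2=\sum_ib_i^TM^2b_i\le\mu_1,\qquad\|Y\|_F^2=\sum_l\mu_l^2 .$$

Thus $\sum_l\mu_l^2\le K_m^2\mu_1$. For $l\ge2$ we have $\mu_1\mu_l\le\mu_1^2/(2m+2)+(m+1)\mu_l^2/2$. Summing these inequalities and adding $\mu_1^2$ gives

$$\mu_1\operatorname{tr}M\le\frac{m+1}2\sum_l\mu_l^2\le\frac{m+1}2K_m^2\,\mu_1 .\qquad\square$$

## 3. Limits of computability

We show that the exponent $1/2$ cannot be lowered in either Corollary 2.1 or Theorem 2.1. We first express two decision problems through an operator norm. We then amplify the gap in that norm and encode the amplified operator in a semidefinite constraint.

A *test system* $\mathcal G$ is a finite graph whose vertex set is partitioned into nonempty cliques $C_1,\dots,C_q$. A *representation* in $\mathbb R^h$, $h\ge1$, assigns an orthogonal projection $Q_v$ to each vertex, with $Q_uQ_v=0$ whenever $u$ and $v$ are adjacent. It is *complete* if $\sum_{v\in C_r}Q_v=I$ for every $r$. Put

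$$\omega(\mathcal G)=\sup\Big\|\frac1q\sum_vQ_v\otimes Q_v\Big\|,$$

where the supremum is over all representations in all dimensions. We identify $Q\otimes Q$ with the map $Z\mapsto QZQ$ on $\mathbb R^{h\times h}$.

A *game* consists of a list of question pairs $(\xi_r,\zeta_r)$, $1\le r\le q$, a finite set of answers, and sets $\mathcal A_r$ of accepted answer pairs. A *strategy* consists of a unit vector $\psi\in\mathbb C^h\otimes\mathbb C^h$ and, for each question, a family $(A_{\xi a})_a$ or $(A'_{\zeta b})_b$ of orthogonal projections on $\mathbb C^h$ summing to $I$. Its value is

$$\frac1q\sum_r\sum_{(a,b)\in\mathcal A_r}\langle\psi,(A_{\xi_ra}\otimes A'_{\zeta_rb})\psi\rangle .$$

We quote the following result from [9, Section 12 of the full version]. The strategies in (ii) are called projective, consistent and commuting there.

THEOREM A. *There is an algorithm that converts a Turing machine into a game with the following properties.*

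(i) *If the machine does not halt, every strategy has value at most $1/2$.*

(ii) *If it halts, there is a strategy of value 1 in which $A_{\xi_ra}$ commutes with $A'_{\zeta_rb}$ for all $r,a,b$, and each of the projections $E$ satisfies $(E\otimes I)\psi=(I\otimes E)\psi$.*

The graph in the next proof is that of Feige et al. [14]. Related graphs are used for entangled games in [15,16].

LEMMA 3.1. *From a Turing machine one can compute a test system that has a complete representation if the machine halts, and has $\omega\le1/2$ otherwise.*

*Proof.* Take the game of Theorem A. If some $\mathcal A_r$ is empty, the machine does not halt, and we output two adjacent vertices regarded as two cliques. Otherwise let $C_r=\{(r,a,b):(a,b)\in\mathcal A_r\}$. Join $(r,a,b)$ to $(r',a',b')$ if $\xi_r=\xi_{r'}$ and $a\ne a'$, or if $\zeta_r=\zeta_{r'}$ and $b\ne b'$.

Suppose that the machine halts, and write $\psi$ in (ii) as a matrix $\Psi$. Then $E\Psi=\Psi E^T$, so the range of $\Psi$ is invariant under all the projections. Since the value is 1, $A_{\xi_ra}A'_{\zeta_rb}\Psi=0$ for $(a,b)\notin\mathcal A_r$. The restrictions of $A_{\xi_ra}A'_{\zeta_rb}$ to that range, regarded as a real space, form a complete representation.

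Given any representation, let $A_{\xi a}$ project onto the sum of the ranges of all $Q_{(r,a,b)}$ with $\xi_r=\xi$. For fixed $\xi$ these projections are mutually orthogonal. Enlarge one of them so that they sum to $I$, and define $A'_{\zeta b}$ in the same way. Then

$$Q_{(r,a,b)}\otimes Q_{(r,a,b)}\preceq A_{\xi_ra}\otimes A'_{\zeta_rb}.$$

If the machine does not halt, (i) gives $\omega\le1/2$. $\square$

For NP-hardness an inverse polynomial gap suffices. We obtain it by the sequential measurement argument of [17,18].

LEMMA 3.2. *From a graph on $\nu\ge2$ nodes one can construct in polynomial time a test system with cliques of size at most 9. It has a complete representation in $\mathbb R^1$ if the graph is 3-colorable, and has $\omega\le1-1/(16\nu^8)$ otherwise.*

*Proof.* For each of the $q=\binom\nu2$ pairs $\{i,j\}$, let $C_{ij}$ consist of the 3-colorings of that pair, omitting the constant ones if $ij$ is an edge. Join two vertices if they give different colors to a common node. A proper coloring defines a complete representation in $\mathbb R^1$.

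Now take any representation. The maps $\mathcal E_{ij}(Z)=\sum_{v\in C_{ij}}Q_vZQ_v$ are orthogonal projections. Let $1-\gamma$ be the largest eigenvalue of their average, with eigenvector $Z$, $\|Z\|_F=1$. Then $\|Z-\mathcal E_{ij}Z\|_F\le\delta:=\sqrt{q\gamma}$ for every pair.

As in Lemma 3.1, choose orthogonal projections $A_{i1},A_{i2},A_{i3}$ summing to $I$, with $A_{ic}Q_v=Q_v$ whenever $v$ gives color $c$ to $i$. Say that $\sum_c\sigma_cA_{ic}$ has *type* $i$ if all $|\sigma_c|\le1$. If $U,U'$ have types $i\ne j$, both act as scalars on the range of each $Q_v$, $v\in C_{ij}$. Comparing $Z$ with $\mathcal E_{ij}Z$ gives

$$\|UZ-ZU\|_F\le2\delta,\qquad\|(UU'-U'U)Z\|_F\le2\delta .$$

If $V$ is a product of $l$ such matrices, then $\|VZ-ZV\|_F\le2l\delta$, and therefore $\|(UU'-U'U)VZ\|_F\le(4l+2)\delta$. Take $V=U_{i-1}\cdots U_1$ with $U_l$ of type $l$. Moving $A_{ic}$ past one factor at a time, we obtain

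$$\|A_{ic}VZ-VZA_{ic}\|_F\le\big(2(i-1)^2+2\big)\delta\le2\nu^2\delta. \tag{5}$$

For $\chi\in\{1,2,3\}^\nu$ put $\Phi_\chi=A_{\nu\chi_\nu}\cdots A_{1\chi_1}Z$, so that $\sum_\chi\|\Phi_\chi\|_F^2=1$. Choose all coefficients in $U_1,\dots,U_{i-1}$ to be independent random signs. By (5),

$$\sum_\chi\|\Phi_\chi(I-A_{i\chi_i})\|_F^2=\sum_c\mathbb E\,\|A_{ic}VZ(I-A_{ic})\|_F^2\le12\nu^4\delta^2 .$$

If $ij$ is an edge, then $(\mathcal E_{ij}Z)A_{ic}A_{jc}=0$, so

$$\sum_c\sum_\chi\|\Phi_\chi A_{ic}A_{jc}\|_F^2=\sum_c\|ZA_{ic}A_{jc}\|_F^2\le\delta^2 .$$

The identity $I=(I-A_{jc})+(I-A_{ic})A_{jc}+A_{ic}A_{jc}$ and the triangle inequality now give

$$\sum_{\chi:\,\chi_i=\chi_j}\|\Phi_\chi\|_F^2\le(2\sqrt{12}\,\nu^2+1)^2\delta^2\le64\nu^4\delta^2 .$$

If there is no proper coloring, summation over the edges yields $1\le64q^2\nu^4\gamma\le16\nu^8\gamma$. $\square$

Given operators $T_\ell$ indexed by an alphabet and a word $w=\ell_1\cdots\ell_t$, write $T_w=T_{\ell_t}\cdots T_{\ell_1}$. The next lemma is a version of the operator amplification theorem of [11], which builds on [10,19,20]. We include a proof because we need to control the word length and the dependence on the initial gap. Lists may contain repetitions.

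LEMMA 3.3. *Fix a rational $\delta\in(0,1/2)$. Given an alphabet $\Sigma$ and integers $g\ge2$ and $N_0$, one can construct, in time polynomial in $|\Sigma|$, $g$ and $N_0$, a list of $N\ge N_0$ words of a common length $1\le t\le N^\delta$ with the following property. For contractions $T_\ell$ on any Euclidean space,*

$$\Big\|\frac1{|\Sigma|}\sum_\ell T_\ell\Big\|\le1-\frac1g\quad\Longrightarrow\quad\Big\|\sum_wT_w\Big\|\le N^{1/2+\delta}.$$

*Proof.* On any sufficiently large set one can construct in polynomial time a 16-regular graph whose nontrivial eigenvalues are at most 8 in absolute value [21]. Decomposing its adjacency matrix into permutations and taking products, we get $16^k$ permutations $\pi_a$ whose average $A$ satisfies $\|A-J\|\le2^{-k}$. Here $J$ is the projection onto the constants. Any list can be made sufficiently long by repeating it.

For a list $\mathcal V$ of words, let $A$ and $J$ act on vector-valued functions on $\mathcal V$, and let $\mathcal T$ be pointwise multiplication by $T_v$.

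*Step 1.* Suppose that $\|\mathbb E_vT_v\|\le\beta$, and take $k=3$. The average operator of the concatenations $v\,\pi_a(v)$ is the compression of $\mathcal TA\mathcal T$ to the constants. Since $A=\frac78J+\frac18A'$ with $\|A'\|\le1$, its norm is at most $\beta'=\frac78\beta^2+\frac18$. For $\beta\ge1/2$ we have $1-\beta'\ge\frac{21}{16}(1-\beta)$. Thus, starting from $\Sigma$, we reach $\beta\le1/2$ in $O(\log g)$ rounds. The size of the list and the word length remain polynomial.

Let $s=\lceil3/\delta\rceil$ and $\lambda=2^{-b}$, where $b$ is an integer depending only on $\delta$, chosen below. Taking all concatenations of $2b+2$ words gives a list $\mathcal V$ of polynomial size with $\|\mathbb E_vT_v\|\le\lambda^2/4$.

*Step 2.* Put $p=8b+8$, and take permutations $\pi_a$, $a\in\mathbb F_2^p$, of $\mathcal V$ with $\|A-J\|\le\lambda^2/4$. Then $\|A\mathcal TA\|\le\lambda^2$, and so

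$$\|(\mathcal TA)^k\|\le\lambda^{k-1}\qquad(k\ge0). \tag{6}$$

Let $\Gamma=(\mathbb F_2^p)^s$ and $D=4ps\lambda^{-2}$. By Hoeffding's inequality and a union bound, there is a list of $D$ elements of $\Gamma$ on which every nontrivial character has average at most $\lambda$ in absolute value. This list depends only on $\delta$.

Start from a uniform point $(v_0,y_0)\in\mathcal V\times\Gamma$. At step $i$, obtain $y_i$ by adding a random element of this list to $y_{i-1}$. Then put $v_i=\pi_a(v_{i-1})$, where $a$ is component $i\bmod s$ of $y_i$. The words $v_1\cdots v_{su}$ form a list of size $N=|\mathcal V||\Gamma|D^{su}$.

On functions on $\mathcal V\times\Gamma$, let $H$ be the averaging operator for the move of $y$. Let $G_i$ be the permutation that moves $v$ at step $i$, followed by $\mathcal T$. Then $\|\mathbb E_wT_w\|\le\|L\|^u$, where $L=G_sH\cdots G_1H$. Write $H=J'+H'$, where $J'$ averages over all $y$ and $\|H'\|\le\lambda$.

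Expand $L$. The term containing no $J'$ has norm at most $\lambda^s$. Group the other terms by the first and last positions $i\le j$ at which $J'$ occurs. Each group has $s-j+i-1$ factors $H'$ outside these positions, and contains the factor

$$J'G_{j-1}H\cdots HG_iJ'=(\mathcal TA)^{j-i}J',$$

read as $J'$ when $i=j$. The equality holds because these steps read distinct components of $y$. When $y$ is uniform, the components read are independent and uniform for every choice of the increments. By (6), each group has norm at most $\lambda^{s-2}$. Hence $\|L\|\le s^2\lambda^{s-2}$.

Since $s\delta\ge3$ and $p=O(b)$, we can fix $b$ so that $s^2\lambda^{s-2}\le D^{-s(1-\delta)/2}$. Take the least $u\ge1$ for which $N\ge N_0$ and both $|\mathcal V||\Gamma|$ and the word length are at most $N^\delta$. Then $N$ is polynomially bounded, and

$$\Big\|\sum_wT_w\Big\|\le N^{(1+\delta)/2}(|\mathcal V||\Gamma|)^{1/2}\le N^{1/2+\delta}.\qquad\square$$

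The next lemma turns approximate orthogonality into exact orthogonality at a cost independent of the block size.

LEMMA 3.4. *Let $Y\succeq0$ be a block matrix and let $\mathcal E$ be a set of unordered pairs of distinct block indices. There is $R\succeq0$ such that $(Y+R)_{jk}=0$ for $\{j,k\}\in\mathcal E$ and*

$$\|R\|_F\le2\sum_{\{j,k\}\in\mathcal E}\|Y_{jk}\|_F .$$

*Proof.* For each pair take a singular value decomposition $Y_{jk}=U\Delta V^T$. Add the matrix $\binom{U}{-V}\Delta\binom{U}{-V}^T$ in block rows and columns $j,k$. It has Frobenius norm $2\|Y_{jk}\|_F$. $\square$

We now come to the main construction.

PROPOSITION 3.1. *Fix a rational $\epsilon\in(0,1/2)$. Let $\mathcal G$ be a test system with $q$ cliques of size at most $F$, and let $g\ge2$ be an integer. In time polynomial in $q$, $2^F$ and $g$, one can construct an index set of size $m\ge2$ containing an index $0$, a positive integer $\kappa\le m^3$, and a set $\mathcal R$ of integer $m\times m$ matrices. The set $\mathcal R$ is closed under transposition, its members have Frobenius norm at most $m^3$, and the following hold with $\Lambda=2m^9$.*

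(a) *If $\mathcal G$ has a complete representation in $\mathbb R^d$, there is a nonzero $Y\succeq0$ with $d\times d$ blocks such that $\|Y\|_F\ge\kappa\|Y_{00}\|_F$ and $Y[A]=0$ for all $A\in\mathcal R$.*

(b) *For every $d$, the matrices satisfying*

$$Y\succeq0,\qquad\|Y_{00}\|_F\le1,\qquad\|Y[A]\|_F\le\Lambda^{-1}\quad(A\in\mathcal R) \tag{7}$$

*form a bounded set. If $\omega(\mathcal G)\le1-1/g$, they all satisfy $\|Y\|_F\le m^{\epsilon-1/2}\kappa/8$.*

*Proof.* Number the vertices within each clique. Use the alphabet of pairs $\ell=(r,\sigma)$ with $1\le r\le q$ and $\sigma\in\{\pm1\}^F$. For a representation, put

$$U_\ell=\sum_{v\in C_r}\sigma_vQ_v,\qquad T_\ell(Z)=U_\ell ZU_\ell .$$

These are contractions, and the average of the $T_\ell$ is $q^{-1}\sum_vQ_v\otimes Q_v$. Apply Lemma 3.3 with $\delta=\epsilon/3$, choosing $N_0$ so that $N^\delta\ge48F$. Repeated words in the list are treated as distinct.

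The index set consists of $0$, the words $w$, and the triples $(w,i,v)$. In a triple, $1\le i\le t$ and $v$ belongs to the clique named in the $i$th letter $\ell_i$ of $w$. We call $v$ the *label* of the triple. The number $m$ of indices satisfies

$$\max\{N,t+1\}\le m\le3FNt\le N^{1+2\delta}.$$

Set $\kappa=m^2N$.

For matrices $W_j$ indexed by this set, write

$$G_{w,i}=\sum_vW_{w,i,v},\qquad H_{w,i}=\sum_v\sigma_vW_{w,i,v},\qquad H_{w,0}=W_0,$$

where $\sigma$ is the sign vector of $\ell_i$. Consider the linear equations

$$G_{w,i}-H_{w,i-1}=0\quad(1\le i\le t),\qquad W_w-mH_{w,t}=0. \tag{8}$$

Each has the form $\sum_jc_jW_j=0$ with $\|c\|^2\le m^3$. Let $\mathcal R$ consist of the corresponding matrices $cc^T$, together with all $E_{jk}$ for which $j$ and $k$ have adjacent labels.

(a) Write $U_w=U_{\ell_t}\cdots U_{\ell_1}$, and take

$$W_0=I,\qquad W_{w,i,v}=Q_vU_{\ell_{i-1}}\cdots U_{\ell_1},\qquad W_w=mU_w .$$

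Completeness gives (8), and $W_j^TW_k=0$ for adjacent labels. Thus $Y=(W_j^TW_k)$ satisfies $Y[A]=0$ for $A\in\mathcal R$. Each $U_w$ is orthogonal, so (2) gives $\|Y\|_F\ge m^2N\sqrt d=\kappa\|Y_{00}\|_F$.

(b) Let $Y$ satisfy (7). By Lemma 3.4 there is $Y'\succeq Y$ with $\|Y'-Y\|_F\le m^2/\Lambda$ whose blocks with adjacent labels vanish. Factor $Y'_{jk}=W_j^TW_k$. Then $\|W_0\|_4^2\le2$, and each equation in (8) holds up to the error

$$\Big\|\sum_jc_jW_j\Big\|_4=\|Y'[cc^T]\|_F^{1/2}\le\Big(\frac{1+m^5}{\Lambda}\Big)^{1/2}\le m^{-2}.$$

Let $Q_v$ project onto the sum of the column spaces of all $W_j$ with label $v$. These projections form a representation of $\mathcal G$, and the identities

$$W_{w,i,v}=Q_vG_{w,i},\qquad H_{w,i}=U_{\ell_i}G_{w,i}$$

hold exactly. Since the $U_\ell$ are contractions, induction on $i$ gives

$$\|G_{w,i}-U_{\ell_{i-1}}\cdots U_{\ell_1}W_0\|_4\le i\,m^{-2},\qquad\|W_w-mU_wW_0\|_4\le(mt+1)m^{-2}\le1 .$$

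Put $Z=W_0W_0^T$, so that $\|Z\|_F\le2$. It follows that $\|W_jW_j^T\|_F\le4$ when $j$ is $0$ or a triple, and that

$$\|W_wW_w^T-m^2T_w(Z)\|_F\le2\sqrt2\,m+1\le4m .$$

Summing over the $m$ indices in (2), we obtain

$$\|Y\|_F\le\|Y'\|_F\le2m^2\Big\|\sum_wT_w\Big\|+4m^2 .$$

This proves boundedness. If $\omega(\mathcal G)\le1-1/g$, Lemma 3.3 bounds the right side by $6\kappa N^{\delta-1/2}$. Finally, $m^{1/2-\epsilon}\le N^{1/2-2\delta}$, so

$$m^{1/2-\epsilon}\|Y\|_F\le6\kappa N^{-\delta}\le\kappa/8 .\qquad\square$$

THEOREM 3.1. *Let $\epsilon>0$, and consider rational data $B_1,\dots,B_n$ satisfying Assumption 1.*

(a) *Fix $d\ge1$. Unless* P = NP, *no polynomial time algorithm always returns a rational $\tau$ with $K_d\le\tau\le m^{1/2-\epsilon}K_d$.*

(b) *No algorithm always returns a rational $\tau$ with $K_\infty\le\tau\le m^{1/2-\epsilon}K_\infty$.*

*Both statements remain true for data such that $B$ is onto for every $d$. For these data $K_d(P)=K_d$ for every $P$.*

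*Proof.* We may assume that $\epsilon$ is rational and less than $1/2$. Apply Proposition 3.1. Let the $B_i$ be the matrix $E_{00}$, the matrices $\Lambda A$ for $A\in\mathcal R$, and all $m^2$ matrices $\Lambda^{-1}E_{jk}$. The last group makes $B$ onto, so Assumption 1 holds. Moreover,

$$\|B^*Y\|^2=\|Y_{00}\|_F^2+\Lambda^2\sum_{A\in\mathcal R}\|Y[A]\|_F^2+\Lambda^{-2}\|Y\|_F^2 .$$

Since $\Lambda\ge\kappa$, Propositions 2.1 and 3.1 give

$$\begin{aligned}K_d&\ge\kappa/2&&\text{if $\mathcal G$ has a complete representation in }\mathbb R^d,\\ m^{1/2-\epsilon}K_\infty&\le\kappa/8&&\text{if }\omega(\mathcal G)\le1-1/g.\end{aligned} \tag{9}$$

For (a), use Lemma 3.2 with $g=16\nu^8$. As $K_1\le K_d\le K_\infty$, the graph is 3-colorable exactly when $\tau\ge\kappa/2$. For (b), use Lemma 3.1 with $g=2$. The machine halts exactly when $\tau\ge\kappa/2$. $\square$

By Theorem 2.1, blocks of order $m$ reveal $K_\infty$ up to a factor $\sqrt m$. To improve the exponent, one needs blocks whose order has no computable bound.

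COROLLARY 3.1. *Let $\epsilon>0$, and let $\varphi$ be a computable function from rational data to positive integers. There are data satisfying Assumption 1 for which $K_\infty>m^{1/2-\epsilon}K_{\varphi(B)}$.*

*Proof.* By (3) and Tarski's decision procedure for the real field, $K_{\varphi(B)}$ is a computable algebraic number. If the assertion failed, this number would distinguish the two cases of (9), and so would decide the halting problem. $\square$

## 4. Applications

### 4.1. EXACT PENALTY FUNCTIONS

Consider the unconstrained problem

$$(\mathcal Q)\qquad\text{minimize}\quad f(x)+\beta\rho(x,P).$$

The argument behind [1, Theorem 3.1] identifies $K_d$ as the threshold for exactness.

THEOREM 4.1. *Suppose that Assumption 1 holds, and let $L>0$. If $\beta>LK_d$, then* (P) *and $(\mathcal Q)$ have the same value and the same solutions for every $P$ and every convex $L$-Lipschitz $f$. If $0\le\beta<LK_d$, their values differ for some such $P$ and $f$.*

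*Proof.* Let $z$ be the projection of an infeasible $x$ onto $S(P)$. If $\beta>LK_d$, then $f(x)+\beta\rho(x,P)>f(x)+L\|x-z\|\ge f(z)$. This proves the first assertion. If $\beta<LK_d$, choose $P$ and $x_0$ with $\beta\rho(x_0,P)<L\operatorname{dist}(x_0,S(P))$, and take $f(x)=L\|x-x_0\|$. $\square$

Thus every $\beta>L\tau_\infty$ is exact for all block sizes. By Theorem 3.1, no algorithm can always find such a parameter within a factor $m^{1/2-\epsilon}$ of the threshold.

REMARK 4.1. Let $d=1$. By separation, $B+\Delta$ violates Assumption 1 exactly when $(B+\Delta)^*Y=0$ for some $Y\succeq0$ with $\|Y\|_F=1$. The least operator norm of such a $\Delta$, from the Euclidean to the Frobenius norm, is therefore $1/K_1$. This is Renegar's distance to infeasibility [7] for the system $B(x)\succ0$. Theorem 3.1(a) shows that it is NP-hard to approximate within a factor $m^{1/2-\epsilon}$.

### 4.2. PATTERNED COVARIANCE MATRICES

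A *linear pattern* is a subspace $\mathcal L\subset\mathbb R^{m\times m}$ that is closed under transposition and contains a positive definite matrix. The associated patterned matrices are the symmetric members of $\mathcal L\otimes\mathbb R^{d\times d}$. Finding the nearest positive semidefinite one is the estimation problem considered in [1,22] for $d=1$.

Take the $B_i$ to be an orthonormal basis of $\mathcal L$. Then $\operatorname{dist}(x,S(P))$ is the Frobenius distance from $B(x)$ to the patterned matrices that are $\succeq P$. Also $\|B^*Y\|=\|\Pi Y\|_F$, where $\Pi$ is the orthogonal projection onto the patterned matrices. The constants $K_d$ now depend only on $\mathcal L$. The next result shows that the difficulty in Theorem 3.1 is not caused by a poor choice of coordinates.

THEOREM 4.2. *Statements* (a) *and* (b) *of Theorem 3.1 hold for the constants of linear patterns, given by rational spanning sets.*

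*Proof.* In Proposition 3.1 add one index $*$, and put $\eta=1/(m^3\Lambda)$. Let $\mathcal L$ be spanned by $\mathcal R$ and $A_*=\eta E_{00}+E_{**}$.

Suppose that $Y\succeq0$ and $\|\Pi Y\|_F\le\eta/2$. Then $\|Y[A]\|_F\le\eta\|A\|_F/2$ for every $A\in\mathcal L$. In particular, $\|\eta Y_{00}+Y_{**}\|_F\le\eta$. Hence $\|Y_{**}\|_F\le\eta$, and deleting the index $*$ leaves a matrix satisfying (7). By (2), these matrices $Y$ form a bounded set. Separation therefore shows that $\mathcal L$ contains a positive definite matrix. If $\omega(\mathcal G)\le1-1/g$, we also obtain

$$K_\infty\le\frac2\eta\Big(\frac{m^{\epsilon-1/2}\kappa}8+\eta\Big)\le\frac{m^{\epsilon-1/2}\kappa}{2\eta}<(m+1)^{\epsilon-1/2}\frac\kappa\eta .$$

If there is a complete representation in $\mathbb R^d$, pad the matrix of Proposition 3.1(a) with zeros. The distance from $A_*$ to the span of $\mathcal R$ is at least 1, so $\|\Pi Y\|_F\le\eta\|Y_{00}\|_F$. Thus $K_d\ge\kappa/\eta$. Conclude as in Theorem 3.1. $\square$

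Finally, consider patterns that only prescribe zero blocks. For a graph $G$ on $m$ nodes, write $j\simeq k$ if $j$ and $k$ are equal or adjacent, and let $\mathcal L$ be spanned by the $E_{jk}$ with $j\simeq k$. Let $\alpha(G)$ be the independence number and $\vartheta(G)$ the Lovász number [23]. The matrix inequality used for the upper bound in (a) is known in spectral graph theory; see [24,25].

THEOREM 4.3. (a) *For connected $G$ and every $d$,*

$$\sqrt{\alpha(G)}\le K_d(0)\le K_\infty\le\sqrt{\vartheta(G)},\qquad\sup_dK_d(0)=K_\infty .$$

*In particular, $K_d(0)=K_d=\sqrt{\alpha(G)}$ if $G$ is also perfect.*

(b) *Suppose that an algorithm returns a rational $\tau(G)\ge K_\infty(G)$ for every connected graph. Then there is $c>0$, depending on the algorithm, such that $\tau(G)\ge m^cK_\infty(G)$ for infinitely many connected graphs.*

*Proof.* (a) By [23], $\vartheta=\vartheta(G)$ is the largest eigenvalue of a symmetric matrix $A$ whose entries equal 1 on the diagonal and on nonadjacent pairs. Since $\vartheta I-A\succeq0$, we have $1-A_{jk}\le\vartheta$. For $Y_{jk}=W_j^TW_k$, the matrix with entries

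$$M_{jk}=\|Y_{jk}\|_F^2=\langle W_jW_j^T,W_kW_k^T\rangle$$

is positive semidefinite and nonnegative. Hence

$$\|Y\|_F^2=\langle A,M\rangle+\sum_{j,k}(1-A_{jk})M_{jk}\le\vartheta\sum_{j\simeq k}M_{jk}=\vartheta\|\Pi Y\|_F^2 .$$

For the lower bounds, suppose that each $W_j$ has full row rank. We claim that $Y$ is the only positive semidefinite matrix with projection $\Pi Y$. Any such matrix has factors $O_jW_j$ with $O_j^TO_j=I$. Agreement on an edge forces $O_j^TO_k=I$, and hence $O_j=O_k$. Connectedness proves the claim.

The functional $y=B^*Y$ is nonnegative on $S(0)$, so

$$\langle y,-x\rangle\le\|y\|K_d(0)\rho(x,0)\qquad\text{for all }x.$$

Now $\rho(x,0)$ is the support function, at $-x$, of the compact convex set $\{B^*Y':Y'\succeq0,\ \|Y'\|_F\le1\}$. Thus $y$ has a positive semidefinite preimage of norm at most $\|y\|K_d(0)$. By uniqueness,

$$K_d(0)\ge\|Y\|_F/\|\Pi Y\|_F .$$

Take $W_j=(1,0,\dots,0)$ on a maximum independent set and $W_j=(\eta,0,\dots,0)$ elsewhere. Letting $\eta\downarrow0$ gives $K_d(0)\ge\sqrt{\alpha(G)}$. For arbitrary $Y\succeq0$, replace $W_j$ by $(W_j,\ \eta I)$ and let $\eta\downarrow0$. This gives $\sup_dK_d(0)=K_\infty$. For perfect graphs, $\alpha=\vartheta$.

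(b) Let $\mathcal G$ be the system of Lemma 3.1, with $k$ vertices and $q$ cliques. Let $\mathcal G^t$ be the graph on $t$-tuples of vertices, two tuples being adjacent when they are adjacent in some coordinate. Form $G_t$ by replacing each tuple with $s=k^{2t}$ pairwise nonadjacent copies, joining copies of adjacent tuples, and adding one node adjacent to all others. Then $G_t$ is connected and has $k^{3t}+1$ nodes. Put $\kappa_t=\sqrt{sq^t}$.

If the machine halts, take a complete representation. Give each copy of $(v_1,\dots,v_t)$ the factor $Q_{v_1}\otimes\dots\otimes Q_{v_t}$, and give the extra node the factor $0$. By (2) and (3), $K_\infty(G_t)\ge\kappa_t$.

Suppose that it does not halt. Let $H_v$, $v\in\mathcal G^t$, be subspaces that are orthogonal for adjacent tuples, and let $z_v\in H_v\otimes H_v$. Then

$$\Big\|\sum_vz_v\Big\|^2\le(q/2)^t\sum_v\|z_v\|^2. \tag{10}$$

For $t=1$ this follows from $\omega\le1/2$ and the Cauchy–Schwarz inequality. For larger $t$, group the tuples by their first coordinate, apply the case $t=1$ to the sums of the subspaces in the groups, and use induction within each group.

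Let $Y\succeq0$ and $\|\Pi Y\|_F\le1$. By (2), deleting the extra node reduces $\|Y\|_F$ by at most 1. Merge the copies of each tuple into one block. Then $\sum_v\|Y_{vv}\|_F^2\le s$. The blocks for adjacent tuples have squared norms summing to at most 1, so Lemma 3.4 clears them with $\|R\|_F\le k^t=\sqrt s$. Factor $Y+R$ and apply (10) to $z_v=W_vW_v^T$. Since $q\ge2$, we obtain

$$K_\infty(G_t)\le2\sqrt s\,(q/2)^{t/2}+1\le3\cdot2^{-t/2}\kappa_t .$$

The machines for which $\tau(G_t)<\kappa_t$ for some $t$ form a recursively enumerable set of nonhalting machines. This set must omit some nonhalting machine. For that machine, $\tau(G_t)\ge2^{t/2}K_\infty(G_t)/3$ for all $t$, which proves (b). $\square$

For example, a covariance matrix with $m$ block rows and block bandwidth $b\ge1$ has a connected perfect pattern graph. Its best error bound constant is $\sqrt{\lceil m/(b+1)\rceil}$ for every block size, whereas the constant from [1] is $\sqrt{md}$. For general sparsity patterns, Theorem 4.3(b) shows that every computable bound loses a power of $m$. The best exponent for that smaller class is not determined here.

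## References

1. Deng, S. and Hu, H. (1999), Computable error bounds for semidefinite programming, *J. Global Optimization* 14: 105–115.
2. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49: 263–265.
3. Peña, J., Vera, J.C. and Zuluaga, L.F. (2021), New characterizations of Hoffman constants for systems of linear constraints, *Mathematical Programming* 187: 79–109.
4. Azé, D. and Hiriart-Urruty, J.-B. (2002), Optimal Hoffman-type estimates in eigenvalue and semidefinite inequality constraints, *J. Global Optimization* 24: 133–147.
5. Sturm, J.F. (2000), Error bounds for linear matrix inequalities, *SIAM J. Optimization* 10: 1228–1248.
6. Nishijima, M., Li, G. and Lourenço, B.F. (2026), Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness, arXiv:2608.09013.
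7. Renegar, J. (1995), Linear programming, complexity theory and elementary functional analysis, *Mathematical Programming* 70: 279–351.
8. Freund, R.M. and Vera, J.R. (2003), On the complexity of computing estimates of condition measures of a conic linear system, *Mathematics of Operations Research* 28: 625–648.
9. Ji, Z., Natarajan, A., Vidick, T., Wright, J. and Yuen, H. (2021), MIP\* = RE, *Communications of the ACM* 64(11): 131–138. Full version: arXiv:2001.04383.
10. Ta-Shma, A. (2017), Explicit, almost optimal, epsilon-balanced codes, *Proc. 49th ACM Symposium on Theory of Computing*, pp. 238–251.
11. Jeronimo, F.G., Mittal, T., Roy, S. and Wigderson, A. (2022), Almost Ramanujan expanders from arbitrary expanders via operator amplification, *Proc. 63rd IEEE Symposium on Foundations of Computer Science*.
12. Navascués, M., Pironio, S. and Acín, A. (2008), A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations, *New J. Physics* 10: 073013.
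13. Duan, R., Severini, S. and Winter, A. (2013), Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number, *IEEE Trans. Information Theory* 59: 1164–1174.
14. Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996), Interactive proofs and the hardness of approximating cliques, *J. ACM* 43: 268–292.
15. Mančinska, L., Roberson, D.E. and Varvitsiotis, A. (2016), On deciding the existence of perfect entangled strategies for nonlocal games, *Chicago J. Theoretical Computer Science*.
16. Mančinska, L., Spaas, P., Spirig, T. and Vernooij, M. (2025), Gap-preserving reductions and RE-completeness of independent set games, preprint.
17. Kempe, J., Kobayashi, H., Matsumoto, K., Toner, B. and Vidick, T. (2011), Entangled games are hard to approximate, *SIAM J. Computing* 40: 848–877.
18. Ito, T., Kobayashi, H. and Matsumoto, K. (2009), Oracularization and two-prover one-round interactive proofs against nonlocal strategies, *Proc. 24th IEEE Conference on Computational Complexity*, pp. 217–228.
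19. Rozenman, E. and Vadhan, S. (2005), Derandomized squaring of graphs, *Proc. RANDOM 2005*, pp. 436–447.
20. Ben-Aroya, A. and Ta-Shma, A. (2011), A combinatorial construction of almost-Ramanujan graphs using the zig-zag product, *SIAM J. Computing* 40: 267–290.
21. Alon, N. (2021), Explicit expanders of every degree and size, *Combinatorica* 41: 447–463.
22. Hu, H. and Olkin, I. (1991), A numerical procedure for finding the positive definite matrix closest to a patterned matrix, *Statistics and Probability Letters* 12: 511–515.
23. Lovász, L. (1979), On the Shannon capacity of a graph, *IEEE Trans. Information Theory* 25: 1–7.
24. Ando, T. and Lin, M. (2015), Proof of a conjectured lower bound on the chromatic number of a graph, *Linear Algebra and its Applications* 485: 480–484.
25. Coutinho, G., Spier, T.J. and Zhang, S. (2024), Conic programming to understand sums of squares of eigenvalues of graphs, arXiv:2411.08184.
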